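\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\rr}{\mathbb R}
\newcommand{\Ss}{\mathcal S}
\newcommand{\VV}{\mathcal V}
\newcommand{\MM}{\mathcal M}
\newcommand{\TT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\spow}[2]{\lceil #1\rfloor^{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Moving Terminal Set Approach to Competitive Anytime Model Predictive Control of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends anytime Model Predictive Control (MPC), in which any feasible solution may be applied, to disturbances with no known bound. The plant is linear and stabilizable, its inputs and outputs are confined to compact convex neighborhoods of the origin, and no mode hidden from the output constraints lies outside the closed unit disc. The part of the disturbance visible to the output constraints must be forecast a fixed number of steps ahead, up to a small error. With input constraints alone, no forecast is needed. Fix $\theta\in(0,1)$, and suppose that the MPC problem is initially feasible and that some trajectory from the origin, chosen with hindsight, satisfies the constraints scaled by $\theta$. We prove that the problem then stays feasible and the constraints hold, whichever feasible solutions are applied. At every time, the violation of a convex target set is at most an exponentially decaying term plus a constant times the largest backward average of the size of that trajectory and of the forecast. The terminal set is moved by a separate law which, unlike the MPC solver, may not be interrupted. The spectral condition is necessary for every controller, and in general neither the margin nor the forecast can be dropped.
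\end{abstract}

\section{Introduction}
A Model Predictive Control (MPC) law that shares a processor with other tasks cannot count on solving its optimization problem to the end. It has long been known that a feasible solution which decreases the cost suffices for stability~\cite{SMR99}. Bemporad, Bernardini and Patrinos~\cite[Theorem~2]{BBP15} separated convergence from the cost altogether. They constrain the predicted violation of a target set, so that any feasible solution leads to that set. Their theorem concerns a plant without disturbances and gives no rate.

Robust results of this kind restrict the size of the disturbance. It must be sufficiently small in~\cite{ABRR17}, and it must belong to a compact set known at design time in~\cite{ZRDMJ14} and in the predictive stability filter of~\cite{DZWZ24}. The last is the scheme closest to ours, since it also allows an arbitrary cost. Disturbances of any size are admitted in~\cite{KZ22}, where the state constraints are relaxed, and so are the input constraints if the plant is not open-loop stable.

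Under hard constraints, however, size is a poor measure of difficulty. A saturated integrator tolerates a large alternating disturbance, yet diverges under a moderate constant one. The literature on saturated control identifies particular classes of sustained disturbances under which the state can be kept bounded~\cite{WSGS12,CHL15}. Competitive control offers a more intrinsic measure, namely the best trajectory that could be chosen with hindsight. The constant competitive ratios of~\cite{SLCYW20,GH21,SLH22} are proved for plants without constraints.

In this paper we prove the theorem of~\cite{BBP15} relative to hindsight, for stabilizable linear plants with compact convex input and output constraints. We require that the modes hidden from the output constraints lie in the closed unit disc, and that the visible part of the disturbance be forecast over a fixed horizon with small error. Apart from initial feasibility, the only other hypothesis is that \emph{some} trajectory from the origin satisfies the constraints with a margin, which can be fixed arbitrarily small. Any sequence of feasible solutions then satisfies the constraints, and its violation of the target is bounded pointwise in time, linearly in terms of that trajectory and of the forecast. With exact forecasts, or with none when none is needed, this gives a constant competitive ratio in every $\ell_q$ norm, $1<q\le\infty$. Unstable visible modes and Jordan blocks of any size on the unit circle are allowed. We know of no published bound of this kind under hard constraints.

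The construction draws on several known ideas: tubes~\cite{MSR05}, averaging of overlapping plans~\cite{LLWA12}, subsampling in a rotating frame~\cite{RCMHL10}, Korobov's controllability function~\cite{Kor79}, Levant's differentiator~\cite{Lev03}, and max-weight scheduling~\cite{TE92}. Comparison with a slightly weaker clairvoyant is the resource augmentation of~\cite{KP00}. Our contribution is to combine them so that the gain is linear, even when integrator chains of different lengths share the same limited inputs.

Section~\ref{sec:mpc} formulates the MPC problem and proves the main theorem from three properties of a moving terminal set. Section~\ref{sec:algo} develops an algorithm for chains of integrators, and Section~\ref{sec:terminal} uses it to construct that set. Section~\ref{sec:limits} shows which hypotheses cannot be removed.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $\ell_q$ norm of a sequence, $A'$ for the transpose, $e_1$ for the first unit vector, $a_+=\max\{a,0\}$, and $\spow{a}{\alpha}=|a|^\alpha\operatorname{sign}a$. Signals given for $t\ge0$ are extended by zero to $t<0$. The letter $C$ denotes positive constants that may change from line to line. They depend on the problem data and design parameters, but never on time or on any signal. For a nonnegative sequence $h$, the largest backward average is
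\[
\MM h(t)=\sup_{k\ge0}\frac1{k+1}\sum_{i=t-k}^{t}h(i).
\]
Extending a window up to time $t$ shows that, for $k\ge0$ and $0<\lambda<1$,
\begin{equation}
h(t-k)\le\MM h(t-k)\le(k+1)\MM h(t),\qquad
\sum_{k\ge0}\lambda^k\MM h(t-k)\le\frac{\MM h(t)}{(1-\lambda)^2}.
\label{eq:shift}
\end{equation}

\section{Feasibility-based MPC under Disturbances}
\label{sec:mpc}
Consider the plant
\begin{equation}
x(t+1)=Ax(t)+Bu(t)+w(t)
\label{eq:plant}
\end{equation}
with measured state $x\in\rr^n$ and input $u\in\rr^m$, subject to
\begin{equation}
(x(t),u(t))\in Z\triangleq\{(x,u):\ u\in U,\ E_xx+E_uu\in Y\}.
\label{eq:Z}
\end{equation}
The sets $U$ and $Y$ are compact and convex and contain the origin in their interiors. This covers the input and output bounds of~\cite[Section~IV]{BBP15}, and $E_x=0$, $E_u=0$ gives input constraints alone. Let $\VV=\bigcap_{k\ge0}\ker E_xA^k$ be the hidden subspace, and let $\Pi$ be the orthogonal projector onto $\VV^\perp$. Then $A\VV\subseteq\VV$ and $Z+(\VV\times\{0\})=Z$.

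\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable, and all eigenvalues of $A|_\VV$ have modulus at most one.
\end{assumption}

The target is $\Ss=\{x:f(x)\le0\}$, where $f$ is convex and globally Lipschitz and $f(0)\le0$. For instance, $f$ may be the distance to any closed convex set containing the origin. As in~\cite{BBP15}, $\Ss$ is \emph{constrained controlled invariant} if each $x\in\Ss$ admits a $u$ with $(x,u)\in Z$ and $Ax+Bu\in\Ss$.

\begin{definition}
A \emph{$\theta$-witness} for $w$ is a solution $z^*=(x^*,u^*)$ of~\eqref{eq:plant} with $x^*(0)=0$ and $z^*(t)\in\theta Z$ for all $t\ge0$.
\end{definition}

A witness may depend on the whole of $w$, and it is never known to the controller.

Fix a horizon $N\ge1$, a rate $\lambda\in(0,1)$, and numbers $0<\theta<\beta\le1$. Put $\varepsilon=(\beta-\theta)/3$, and let $\varepsilon Z$ contain the ball of radius $\delta_0>0$ about the origin. Choose $K_0$ with $A+BK_0$ Schur. Choose $\delta>0$ so small that the solution of
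\begin{equation}
s(t+1)=(A+BK_0)s(t)+w_s(t),\qquad s(0)=0,
\label{eq:tube}
\end{equation}
satisfies $\|(s(t),K_0s(t))\|\le\delta_0$ for all $t$ whenever $\|w_s\|_\infty\le3\delta$.

A \emph{forecast with lead $P$} is a sequence $\hat w$ such that $\hat w(t)$ is available at time $t-P$, $\hat w(t)=0$ for $t<P$, and
\begin{equation}
\|\Pi(w(t)-\hat w(t))\|\le\delta\qquad\text{for all }t.
\label{eq:forecast}
\end{equation}
With input constraints alone, $\Pi=0$, and $\hat w=0$ is a forecast of every disturbance. We split $w=w_f+w_h+w_s$ into a forecast, a hidden and a small part. The vectors $w_f(t)$ and $w_h(t)$ are $\hat w(t)$ and $(I-\Pi)(w(t)-\hat w(t))$, respectively, each replaced by zero if its norm is at most $\delta$. The remainder has $\|w_s(t)\|\le3\delta$ and drives~\eqref{eq:tube}. Both $w_h(t)$ and $w_s(t)$ are known at time $t+1$.

At time $t$ we consider the problem
\begin{subequations}\label{eq:mpc}
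\begin{align}
\min\quad&\ell_N(x_N)+\textstyle\sum_{k=0}^{N-1}\ell_k(x_k,u_k)\\
\text{s.t.}\quad&x_0=x(t)-s(t),\\
&x_{k+1}=Ax_k+Bu_k+w_f(t+k),\quad k=0,\dots,N-1,\\
&(x_k,u_k)\in(1-\varepsilon)Z,\quad k=0,\dots,N-1,\label{eq:stage}\\
&x_N\in c(t)+(1-\beta)\Ss,\label{eq:term}\\
&\textstyle\sum_{k=0}^{N-1}\lambda^{-k}f(x_k)_+\le\phi(t),\label{eq:budget}
\end{align}
\end{subequations}
with arbitrary costs $\ell_k$. Given any feasible solution $(x_k^t,u_k^t)$, we apply $u(t)=u_0^t+K_0s(t)$ and set
\begin{equation}
\phi(t+1)=\sum_{k=0}^{N-1}\lambda^{-k}f\big(x^t_{k+1}+A^kw_h(t)\big)_+.
\label{eq:phi}
\end{equation}
The center of the terminal set moves according to
\begin{equation}
c(t+1)=Ac(t)+B\mu(t)+p(t),\qquad p(t)\triangleq w_f(t+N)+A^Nw_h(t),\qquad c(0)=0.
\label{eq:center}
\end{equation}
For a witness $z^*$ define
\[
\gamma(t)=\|z^*(t)\|+\|\hat w(t+P)\|,\qquad\bar\gamma=\MM\gamma .
\]
Since $w(t)=x^*(t+1)-Ax^*(t)-Bu^*(t)$, inequality~\eqref{eq:shift} gives
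\begin{equation}
\|w_h(t)\|+\|w_s(t)\|+\|p(t)\|\le C\bar\gamma(t+1).
\label{eq:wbound}
\end{equation}
The input $\mu$ is supplied by the next proposition, which is proved in Section~\ref{sec:terminal}.

\begin{proposition}\label{prop:center}
Under Assumption~\ref{as:plant} there are an integer $P>N$ and a law that determines $\mu(t)$ from the data available at time $t$, with the following properties. For every $w$, every forecast with lead $P$ and every $\theta$-witness:
\begin{enumerate}[(i)]
\item $(c(t),\mu(t))\in(\beta-\varepsilon)Z$ for all $t$;
\item $\|c(t)\|\le C\bar\gamma(t)$ for all $t$;
\item if $w_f$ and $w_h$ are eventually zero, then $c(t)\to0$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:plant} hold, and let either $\beta=1$ or $\Ss$ be constrained controlled invariant. Take $P$ and $\mu$ from Proposition~\ref{prop:center}. Suppose that $w$ has a $\theta$-witness, that $\hat w$ is a forecast with lead $P$, and that~\eqref{eq:mpc} is feasible at $t=0$ for some $\phi(0)$. Then, for \emph{any} choice of feasible solutions, problem~\eqref{eq:mpc} is feasible and~\eqref{eq:Z} holds at all times. Moreover, for every $\theta$-witness $z^*$ and every $t\ge0$,
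\begin{equation}
f(x(t))_+\le\lambda^t\phi(0)+C\max_{0\le k\le t}\frac1{k+1}\sum_{i=t-k}^t\big(\|z^*(i)\|+\|\hat w(i+P)\|\big).
\label{eq:main}
\end{equation}
The constant $C$ does not depend on $w$, $\hat w$, $z^*$, $x(0)$, the costs, or the solutions chosen.
\end{theorem}

\begin{IEEEproof}
Let $(x_k,u_k)$ be the solution chosen at time $t$. Constraint~\eqref{eq:Z} holds at time $t$ because
\[
(x(t),u(t))=(x_0,u_0)+(s(t),K_0s(t))\in(1-\varepsilon)Z+\varepsilon Z=Z.
\]
Write $x_N=c(t)+(1-\beta)x_\Ss$ with $x_\Ss\in\Ss$. Pick $u_\Ss$ with $(x_\Ss,u_\Ss)\in Z$ and $Ax_\Ss+Bu_\Ss\in\Ss$, taking both vectors zero if $\beta=1$. Extend the solution by
\[
u_N=\mu(t)+(1-\beta)u_\Ss,\qquad x_{N+1}=Ax_N+Bu_N+w_f(t+N).
\]
By Proposition~\ref{prop:center}(i), $(x_N,u_N)\in(1-\varepsilon)Z$.

At time $t+1$ consider the inputs $\bar u_k=u_{k+1}$. Since $x(t+1)-s(t+1)=x_1+w_h(t)$, the corresponding states are $\bar x_k=x_{k+1}+A^kw_h(t)$. They satisfy~\eqref{eq:stage} because $A^kw_h(t)\in\VV$. They satisfy~\eqref{eq:term} because $\bar x_N=c(t+1)+(1-\beta)(Ax_\Ss+Bu_\Ss)$, and~\eqref{eq:budget} by the definition~\eqref{eq:phi}. The problem is therefore recursively feasible.

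As $(1-\beta)\Ss\subseteq\Ss$ and $f$ is Lipschitz, $f(x_N)_+\le C\|c(t)\|$. Hence
\begin{align}
\phi(t+1)&\le\lambda\sum_{k=1}^{N-1}\lambda^{-k}f(x_k)_++\lambda^{1-N}f(x_N)_++C\|w_h(t)\|\nonumber\\
&\le\lambda\phi(t)+C\big(\|c(t)\|+\|w_h(t)\|\big).
\label{eq:decrease}
\end{align}
By Proposition~\ref{prop:center}(ii), \eqref{eq:wbound} and~\eqref{eq:shift}, this yields $\phi(t)\le\lambda^t\phi(0)+C\bar\gamma(t)$. In the same way, \eqref{eq:tube} yields $\|s(t)\|\le C\bar\gamma(t)$. Finally, \eqref{eq:budget} implies $f(x(t))_+\le\phi(t)+C\|s(t)\|$, which proves~\eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Under the hypotheses of Theorem~\ref{th:main}:
\begin{enumerate}[(i)]
\item if $w(t)\to0$ and $\hat w(t)\to0$, however slowly, then $f(x(t))_+\to0$;
\item if $\|\hat w(t)\|\le\|w(t)\|$ for all $t$, as for $\hat w=0$ or $\hat w=w$, then for each $1<q\le\infty$ there is a constant $C_q$ with
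\[
\|f(x)_+\|_q\le\frac{\phi(0)}{1-\lambda}+C_q\inf\{\|z^*\|_q:\ z^*\text{ is a $\theta$-witness for }w\}.
\]
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In case (i), $w_f$ and $w_h$ are eventually zero and $w_s\to0$. Thus $c\to0$ and $s\to0$, and $\phi\to0$ by~\eqref{eq:decrease}. In case (ii), $\|\gamma\|_q\le C\|z^*\|_q$. The claim follows from~\eqref{eq:main} and the Hardy--Littlewood inequality $\|\MM\gamma\|_q\le\frac q{q-1}\|\gamma\|_q$ for $1<q<\infty$~\cite{HL30}. The case $q=\infty$ is immediate.
\end{IEEEproof}

With input constraints alone, every disturbance has a witness, for instance the one with $u^*=0$. Initial feasibility is not needed either. One starts a step earlier at the origin, with the zero solution, and treats the initial state as the first disturbance. For a stabilizable plant of spectral radius at most one, the theorem then applies to every initial state and every disturbance.

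The setting of~\cite{BBP15} is the limiting case $w=\hat w=0$, $\beta=\varepsilon=0$, $c=0$, $\mu=0$. There the proof uses neither linearity nor convexity, and it gives $f(x(t))_+\le\lambda^t\phi(0)$ for nonlinear plants as well. This rate comes from the familiar device of exponential weights~\cite{VFZMD17}.

The term $k=0$ in~\eqref{eq:budget} matters when $\lambda=1$. It is absent from constraint (4f) as printed in~\cite{BBP15}, although the proof there relies on it. Without it, for $x(t+1)=u(t)$, $|u|\le2$, $f(x)=|x|-1$ and $N=2$, the plan $(x_1,x_2)=(2,0)$ could be chosen forever.

\section{A Competitive Algorithm for Integrator Chains}
\label{sec:algo}
The difficulty in Proposition~\ref{prop:center} lies in the hidden modes on the unit circle. We treat them first, in a normal form. The following lemma converts a dissipation inequality into a bound on backward averages.

\begin{lemma}\label{lem:max}
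Let $0<\alpha\le1$ and $a>0$. Let $\Phi,h\ge0$ satisfy $\Phi(j+1)\le\Phi(j)-a\Phi(j)^\alpha+h(j)$ for all integers $j$, with $\Phi(j)=0$ for all sufficiently negative $j$. Then $\MM(\Phi^\alpha)\le(4/a)\MM h$.
\end{lemma}

\begin{IEEEproof}
Fix $j$, and put $\bar h=\MM h(j)$ and $\bar\Phi=(\bar h/a)^{1/\alpha}$. We may assume that $\bar h$ is finite. For $i\le j$, let $l\le i$ be the last index with $\Phi(l)\le\bar\Phi$. If $l<i$, summation gives
\[
\Phi(i)\le\bar\Phi+(j-l+1)\bar h-(i-l-1)\bar h=\bar\Phi+(j-i+2)\bar h,
\]
and the final bound is trivial if $l=i$. So $\Phi\le\bar\Phi+2k\bar h$ on the window $j-k<i\le j$, for every $k\ge1$. If $k\bar h\le\bar\Phi$, then $\Phi^\alpha\le3\bar h/a$ throughout this window. Otherwise, summing over the window gives $a\sum_i\Phi(i)^\alpha\le\Phi(j-k+1)+k\bar h\le4k\bar h$.
\end{IEEEproof}

\subsection{A single chain}
On $\rr^r$ let $J=I+H$, where $(Hy)_1=0$ and $(Hy)_i=y_{i-1}$ for $i>1$. Put $\Delta_\tau=\operatorname{diag}(\tau,\dots,\tau^r)$ and $[y]=\max_i|y_i|^{1/i}$. A \emph{gauge} is a function $\sigma$ that is positive and $\mathcal C^1$ away from the origin and satisfies $\sigma(\Delta_\tau y)=\tau\sigma(y)$ for all $\tau>0$. It lies between two positive multiples of $[y]$.

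For $k>r$, the partial derivatives of $\sigma^k$ are homogeneous of positive degree, so $\sigma^k$ is $\mathcal C^1$ everywhere. With $W=\sigma^{r+1}$,
\begin{equation}
\|y\|+\|\nabla W(y)\|\le C(1+[y]^r).
\label{eq:growth}
\end{equation}
For $\tau\ge1$ we rescale states by $\hat y=\Delta_\tau^{-1}y$ and increments by $\check h=\tau\Delta_\tau^{-1}h$. The increment $Hy$ becomes $H\hat y$, and $\tau^{-r}\nabla W(y)'h=\nabla W(\hat y)'\check h$. If $\hat y$ and $\check h$ stay in a bounded set, then
\begin{equation}
\tau^{-r}\big(W(y+h)-W(y)\big)=\tau\big(W(\hat y+\check h/\tau)-W(\hat y)\big)=\nabla W(\hat y)'\check h+o(1),
\label{eq:taylor}
\end{equation}
where the remainder is bounded and tends to zero uniformly as $\tau\to\infty$.

The next two lemmas assert inequalities of the form $X\le-[\zeta]^r/C+C\tau_0^r$, with $\tau_0\ge1$. Setting $\tau=\max\{[\zeta],\tau_0\}$, it suffices to check that
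\begin{equation}
X/\tau^r\text{ is bounded above, and }\limsup_{\tau_0/[\zeta]\to0}X/\tau^r<0.
\label{eq:criterion}
\end{equation}
Indeed, $X\le-[\zeta]^r/C$ then holds when $\tau_0/[\zeta]$ is below some threshold, and otherwise $\tau\le C\tau_0$.

The first lemma is a sampled version of Korobov's bounded feedback~\cite{Kor79}.

\begin{lemma}\label{lem:feedback}
There are a gauge $\sigma$ and a map $\kappa:\rr^r\to\rr^r$, with $\sup\|\kappa\|$ as small as desired, such that
\begin{equation}
\sigma(Jy+\kappa(y))\le(\sigma(y)-1/2)_+\qquad\text{for all }y.
\label{eq:finite}
\end{equation}
Moreover, let $W=\sigma^{r+1}$ and fix $\bar d>0$. For all $\zeta,\eta$ and $\|d\|\le2\bar d$, with $\xi=\zeta-\eta$,
\begin{equation}
W(J\zeta+\kappa(\xi)+d)-W(\zeta)-\nabla W(\xi)'d\le-[\zeta]^r/C+C(1+[\eta]^r).
\label{eq:feedback}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Xi(a)=e^{-aH}e_1e_1'e^{-aH'}$ and $G=\operatorname{diag}(1,\dots,r)$. The matrices
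\[
Q=\int_0^1(1-a)\Xi(a)\,da,\qquad Q_0=\int_0^1\Xi(a)\,da
\]
are positive definite. The entry $\Xi_{ij}(a)$ is a multiple of $a^{i+j-2}$, so $GQ+QG=Q_0$. Integration by parts gives $HQ+QH'=e_1e_1'-Q_0$.

For $y\ne0$ and $\tau>0$ put $\hat y=\Delta_\tau^{-1}y$ and $g=Q^{-1}\hat y$. The function $\tau\mapsto\hat y'Q^{-1}\hat y$ decreases from $\infty$ to $0$, with derivative $-g'Q_0g/\tau$. Let $\sigma(y)$ be the value of $\tau$ at which it equals one. This is a gauge by the implicit function theorem. At that value of $\tau$ set $\kappa_0(y)=-g_1/2$. The function $\kappa_0$ is bounded, continuous away from the origin, and invariant under dilations. For fixed $\tau$, the derivative of $\hat y'Q^{-1}\hat y$ in the direction $Hy+\kappa_0(y)e_1$ is
\[
\big(g'(HQ+QH')g-g_1^2\big)/\tau=-g'Q_0g/\tau .
\]
Implicit differentiation therefore gives
\begin{equation}
\nabla\sigma(y)'(Hy+\kappa_0(y)e_1)=-1 .
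\label{eq:korobov}
\end{equation}
Expanding as in~\eqref{eq:taylor} on the compact set $\{\sigma=1\}$, we obtain $\sigma(Jy+\kappa_0(y)e_1)=\sigma(y)-1+o(1)$ as $\sigma(y)\to\infty$. Define $\kappa(y)=\kappa_0(y)e_1$ if $\sigma(y)>R_0$, and $\kappa(y)=-Jy$ otherwise. This map is bounded, and it satisfies~\eqref{eq:finite} for large $R_0$. Replacing $\sigma,\kappa_0,\kappa$ by $\sigma(\cdot/a)$, $a\kappa_0(\cdot/a)$, $a\kappa(\cdot/a)$ with small $a>0$ preserves~\eqref{eq:finite} and~\eqref{eq:korobov}, and makes $\kappa$ as small as desired.

Let $X$ be the left side of~\eqref{eq:feedback}, and let $\tau_0=1+[\eta]$. All rescaled quantities are bounded, hence so is $X/\tau^r$. As $\tau_0/[\zeta]\to0$, we have $\tau\to\infty$, $[\hat\zeta]=1$ and $\hat\xi-\hat\zeta\to0$. The terms in $d$ cancel in the limit, and by~\eqref{eq:taylor} and~\eqref{eq:korobov},
\[
X/\tau^r=\nabla W(\hat\zeta)'\big(H\hat\zeta+\kappa_0(\hat\zeta)e_1\big)+o(1)=-(r+1)\sigma(\hat\zeta)^r+o(1).
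\]
This verifies~\eqref{eq:criterion}.
\end{IEEEproof}

We shall take $\zeta$ to be the deviation from a witness $y^*$. Feeding back the measured state would make $\eta=-y^*$, and $[y^*]^r$ can be as large as $\|y^*\|^r$. To obtain a linear gain we estimate the witness from the last coordinate of the chain, using Levant's differentiator~\cite{Lev03}. The recursive Lyapunov construction below follows the method of~\cite{APA08,CM19}.

\begin{lemma}\label{lem:filter}
For every $\bar d>0$ there are a gauge $\rho$ and a map $\Omega:\rr^r\to\rr^r$ with $\Omega(0)=0$ and the following properties. The iteration $\chi\mapsto J\chi-\Omega(\chi)$ reaches the origin in a number of steps that is bounded on bounded sets. With $V=\rho^{r+1}$, for all $\eta,y$ and $\|d\|\le\bar d$,
\begin{equation}
V(J\eta-\Omega(\eta+y)-d)-V(\eta)\le-[\eta]^r/C+C(1+\|y\|).
\label{eq:filter}
\end{equation}
\end{lemma}

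\begin{IEEEproof}
For gains $k_1,\dots,k_r>0$, let $\Lambda(a)$ be the set of vectors
\[
\big(k_1\varsigma,\ k_2\spow a{1/r},\ \dots,\ k_r\spow a{(r-1)/r}\big),
\]
where $\varsigma=\operatorname{sign}a$ if $a\ne0$, and $\varsigma\in[-1,1]$ if $a=0$. We first find gains and a gauge such that
\begin{equation}
\nabla\rho(\eta)'(H\eta-l-d_1e_1)<0\qquad\text{for }\eta\ne0,\ l\in\Lambda(\eta_r),\ |d_1|\le\bar d.
\label{eq:levant}
\end{equation}
By homogeneity it is enough to check this where $\rho=1$. For $r=1$ take $\rho=|\eta|$ and $k_1=\bar d+1$.

For $r>1$, let $\tilde\rho,\tilde\Lambda$ be the objects obtained for $r-1$, and write $\eta=(\tilde\eta,\eta_r)$. For $k>0$ put
\[
g=\spow{k\eta_r}{(r-1)/r},\qquad v=\spow g{r/(r-1)}-\spow{\eta_{r-1}}{r/(r-1)}=k\eta_r-\spow{\eta_{r-1}}{r/(r-1)}.
\]
Define $\Lambda(\eta_r)=\tilde\Lambda(g)\times\{g\}$, which has the required form, and define the gauge $\rho$ by $\rho^{2r}=\tilde\rho(\tilde\eta)^{2r}+v^2$. With $l=(\tilde l,g)$, the derivative of $\rho^{2r}$ in the direction appearing in~\eqref{eq:levant} is
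\[
S+2kv(\eta_{r-1}-g).
\]
Here $S$ collects the derivatives with respect to $\tilde\eta$. It is a continuous function of $(\tilde\eta,g,\tilde l,d_1)$ that does not involve $k$. In these variables, the conditions $\rho=1$, $\tilde l\in\tilde\Lambda(g)$ and $|d_1|\le\bar d$ define a compact set that does not involve $k$ either. On this set $v(\eta_{r-1}-g)\le0$, with equality only if $g=\eta_{r-1}$. In that case $v=0$ and $\tilde\rho=1$, so $S<0$ by the induction hypothesis. Thus $v(\eta_{r-1}-g)$ is bounded away from zero on the compact subset where $S\ge0$. A large $k$ gives~\eqref{eq:levant}.

Next, fix $R_1\ge0$. For $\|\chi\|>R_1$, let $\Omega(\chi)$ be an element of $\Lambda(\chi_r)$. For $\|\chi\|\le R_1$, define it by
\[
J\chi-\Omega(\chi)=(\chi_1-\operatorname{sat}\chi_1)e_1,
\]
where $\operatorname{sat}$ is the projection onto $[-k_1,k_1]$. On this ball $\Omega$ is bounded and $|\Omega_1|\le k_1$.

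Let $X$ be the left side of~\eqref{eq:filter}. We check~\eqref{eq:criterion} with $\eta$ in place of $\zeta$ and $\tau_0=(1+\|y\|)^{1/r}$. The vector $\chi=\eta+y$ has $|\chi_r|\le2\tau^r$, so the rescaled increment $\check\Omega$ is bounded, and so is $X/\tau^r$. Take any sequence with $\tau_0/[\eta]\to0$, and pass to a subsequence along which $\hat\eta$, $\check\Omega$ and $d_1$ converge. Denote the limits by the same letters. Then $[\hat\eta]=1$ and $\chi_r/\tau^r\to\hat\eta_r$. If $\hat\eta_r\ne0$, then eventually $\|\chi\|>R_1$, and $\check\Omega\in\Lambda(\hat\eta_r)$. If $\hat\eta_r=0$, both branches of $\Omega$ give $\check\Omega\in[-k_1,k_1]e_1=\Lambda(0)$. In either case
\[
X/\tau^r\to\nabla V(\hat\eta)'(H\hat\eta-\check\Omega-d_1e_1).
\]
By~\eqref{eq:levant} and compactness, this limit is at most a negative constant. Hence~\eqref{eq:filter} holds for each $R_1$, with $C$ depending on $R_1$.

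Finally, apply~\eqref{eq:filter} with $R_1=0$ and $y=d=0$. It shows that, outside some ball, a step with $\Omega(\chi)\in\Lambda(\chi_r)$ lowers $V$ by at least one. Take $R_1$ to be the radius of that ball. The iteration enters the ball within $V(\chi)+1$ steps. It then stays there and reaches zero within $R_1/k_1+1$ further steps.
\end{IEEEproof}

\subsection{Several chains with shared inputs}
Now let $J$ be block diagonal, with chains of lengths $r_b$ as blocks. Fix $\bar d,\delta_2>0$. Apply Lemmas~\ref{lem:feedback} and~\ref{lem:filter} to each block, and let $\kappa$ and $\Omega$ act blockwise, with $\sup\|\kappa\|\le\delta_2$. Put $W(\xi)=\sum_bW_b(\xi_b)$.

At step $j$ we are given a compact set $D_j$ that contains the origin and whose elements have norm at most $\bar d$. After our move, a disturbance $\omega(j)$ is revealed. The algorithm is
\begin{subequations}\label{eq:algo}
\begin{align}
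\xi(j)&=y(j)-\chi(j),\\
d(j)&=\begin{cases}0&\text{if }\max_b\sigma_b(\xi_b(j))\le R,\\
\text{a minimizer of }\nabla W(\xi(j))'d\text{ over }D_j&\text{otherwise,}\end{cases}\label{eq:maxweight}\\
y(j+1)&=Jy(j)+d(j)+\kappa(\xi(j))+\omega(j),\label{eq:y}\\
\chi(j+1)&=J\chi(j)-\Omega(\chi(j))+\omega(j).
\end{align}
\end{subequations}

\begin{proposition}\label{prop:chains}
For sufficiently large $R$, the following hold uniformly in the sets $D_j$.
\begin{enumerate}[(i)]
\item While $\omega=0$, the pair $(y,\chi)$ reaches the origin in a number of steps that is bounded on bounded sets, and it stays there.
\item Let $y^*(j+1)=Jy^*(j)+d^*(j)+\omega(j)$ with $d^*(j)\in D_j$. If $y$, $\chi$ and $y^*$ vanish for all sufficiently negative $j$, then
\[
\|y(j)\|+\|\chi(j)\|\le C\big(1+\MM\|y^*\|(j)\big).
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(i) By Lemma~\ref{lem:filter}, $\chi$ vanishes after a bounded number of steps, during which $y$ stays in a bounded set. From then on $\xi=y$, and $\nabla W(y)'d\le0$ since $0\in D_j$. Summing~\eqref{eq:feedback} over the blocks, with $\eta=0$, shows that for large $R$ the function $W$ drops by at least one whenever $\max_b\sigma_b(y_b)>R$. Once $\max_b\sigma_b(y_b)\le R$, we have $d=0$. By~\eqref{eq:finite} this remains so, and $y$ vanishes within $2R+1$ steps.

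(ii) Put $\eta=\chi-y^*$ and $\zeta=y-y^*$. Then $\xi=\zeta-\eta$ and, with the right sides evaluated at $j$,
\[
\eta(j+1)=J\eta-\Omega(\eta+y^*)-d^*,\qquad\zeta(j+1)=J\zeta+\kappa(\xi)+d-d^* .
\]
Inequality~\eqref{eq:filter} and Lemma~\ref{lem:max}, with $\alpha=r_b/(r_b+1)$, give
\begin{equation}
\MM\big([\eta_b]^{r_b}\big)\le C(1+\MM\|y^*\|)\qquad\text{for every block }b.
\label{eq:eta}
\end{equation}
In the second case of~\eqref{eq:maxweight}, $\nabla W(\xi)'(d-d^*)\le0$. In the first case $\xi$ is bounded, so this quantity is at most $C$. Fix a length $r$. Moving the shorter blocks to the right side and using~\eqref{eq:growth}, we get
\[
\sum_{r_b\ge r}\nabla W_b(\xi_b)'(d-d^*)_b\le C+C\sum_{r_b<r}\big([\zeta_b]^{r_b}+[\eta_b]^{r_b}\big).
\]
Let $\Phi_r=\sum_{r_b\ge r}W_b(\zeta_b)$ and $\alpha=r/(r+1)$. Since $(r_b+1)\alpha\le r_b$ for $r_b\ge r$, we have $\Phi_r^\alpha\le C(1+\sum_{r_b\ge r}[\zeta_b]^{r_b})$. Summing~\eqref{eq:feedback} over these blocks therefore gives
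\[
\Phi_r(j+1)\le\Phi_r(j)-\Phi_r(j)^\alpha/C+C\Big(1+\sum_b[\eta_b(j)]^{r_b}+\sum_{r_b<r}[\zeta_b(j)]^{r_b}\Big).
\]
Blocks of length exactly $r$ satisfy $[\zeta_b]^r\le C\Phi_r^\alpha$. By Lemma~\ref{lem:max}, \eqref{eq:eta} and induction on $r$, it follows that $\MM([\zeta_b]^{r_b})\le C(1+\MM\|y^*\|)$ for every $b$. The claim now follows from~\eqref{eq:growth}, because $y=y^*+\zeta$ and $\chi=y^*+\eta$.
\end{IEEEproof}

\section{Moving the Terminal Set}
\label{sec:terminal}
We now prove Proposition~\ref{prop:center}. Fix a witness $z^*$. It is used in the analysis only, and the law does not depend on it.

The pair $(x^\circ,u^\circ)=z^*-(s,K_0s)$ lies in $(\theta+\varepsilon)Z$ and solves~\eqref{eq:plant} with disturbance $w_f+w_h$. For all integers $t$, put $\mu^*(t)=u^\circ(t+N)$ and
\begin{align}
c^*(t)&=x^\circ(t+N)-\sum_{k=0}^{N-1}A^{N-1-k}w_h(t+k)\nonumber\\
&=A^Nx^\circ(t)+\sum_{k=0}^{N-1}A^{N-1-k}\big(Bu^\circ(t+k)+w_f(t+k)\big).
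\label{eq:cstar}
\end{align}
Then $c^*(t+1)=Ac^*(t)+B\mu^*(t)+p(t)$. The pair $(c^*,\mu^*)$ vanishes for $t<-N$. It lies in $(\theta+\varepsilon)Z$, because the first sum belongs to $\VV$.

The system induced on $\rr^n/\VV$ is stabilizable. Hence there is a gain $K=K\Pi$ such that $F=A+BK$ satisfies $\Pi F=\bar F\Pi$ with $\bar F$ Schur. Since $F=A$ on $\VV$, the spectral radius of $F$ is at most one. We write $\mu=Kc+\nu$ and $\nu^*=\mu^*-Kc^*$, so that
\begin{equation}
c(t+1)=Fc(t)+B\nu(t)+p(t).
\label{eq:cF}
\end{equation}

\subsection{Averaging local solutions}
Let $L\ge n$, to be fixed shortly, and put $P=N+2L$. Define the windows and weights
\[
I_j=\{jL,\dots,(j+2)L-1\},\qquad\psi_j(t)=(1-|t/L-j-1|)_+ .
\]
The weight $\psi_j$ is supported in $I_j$, and $\sum_j\psi_j=1$. Let $\TT_j$ be the set of solutions, with free initial state, of the convex feasibility problem
\begin{equation}
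x^j(t+1)=Ax^j(t)+Bu^j(t)+w_f(t+N),\qquad(x^j(t),u^j(t))\in(\theta+\varepsilon)Z,\qquad t\in I_j.
\label{eq:window}
\end{equation}
This set is known at time $jL$. For its elements we write $\nu^j=u^j-Kx^j$. The initial state $c^*(jL)$ and the input $\mu^*$ give a solution with $x^j-c^*\in\VV$. So $\TT_j$ is nonempty, and it contains an element with $\nu^j=\nu^*$ on $I_j$.

The difference of two elements of $\TT_j$ is an undisturbed trajectory $(x,u)$ along which $u$ and $E_xx$ are bounded. Thus $E_xA^kx(t)$ is bounded for $k<n$ and $jL\le t\le(j+2)L-n$, and this bounds $\Pi x(t)$. Since $\Pi A=\Pi A\Pi$, the bound extends over the remaining $n$ steps. Hence every element of $\TT_j$ satisfies
\begin{equation}
\|\Pi(x^j-c^*)(t+1)\|+\|\nu^j(t)-\nu^*(t)\|\le C_0,\qquad t\in I_j,
\label{eq:diameter}
\end{equation}
with $C_0$ independent of $L$.

The law selects one element of each $\TT_j$ and a correction $\nu^{\rm c}$ with $\|\nu^{\rm c}\|_\infty\le\delta_1$. It then sets
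\begin{equation}
\nu=\sum_j\psi_j\nu^j+\nu^{\rm c}.
\label{eq:nu}
\end{equation}
For $j\le0$ the forcing in~\eqref{eq:window} vanishes, and the zero solution is selected.

Every such selection gives property (i). To see this, consider the average $(\tilde x,\tilde u)=\sum_j\psi_j(x^j,u^j)$. It lies in $(\theta+\varepsilon)Z$, starts from $\tilde x(0)=0$, and satisfies
\[
\Pi\tilde x(t+1)=\bar F\Pi\tilde x(t)+\Pi B(\nu-\nu^{\rm c})(t)+\Pi p(t)+\sum_j\big(\psi_j(t+1)-\psi_j(t)\big)\Pi(x^j-c^*)(t+1).
\]
Subtracting $c^*$ is allowed because the increments of the weights sum to zero. By~\eqref{eq:diameter}, the last sum has norm at most $2C_0/L$. Compare with~\eqref{eq:cF}, and use that $\bar F$ is Schur and $\mu-\tilde u=K\Pi(c-\tilde x)+\nu^{\rm c}$. This gives
\[
\|(\Pi(c-\tilde x),\mu-\tilde u)\|_\infty\le C_1(\delta_1+1/L),
\]
with $C_1$ independent of $L$ and $\delta_1$. We fix $L$ and $\delta_1>0$ so that the right side is at most $\delta_0$. Since $Z$ is invariant under translations along $\VV$, it follows that $(c,\mu)\in(\theta+2\varepsilon)Z=(\beta-\varepsilon)Z$.

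\subsection{Selecting the local solutions}
Let $T$ give the coordinates of the spectral component of $F$ on the unit circle, so that $TF=F_cT$ with $F_c$ invertible. A complex Jordan block with eigenvalue $a$, $|a|=1$, is similar to $a(I+H)$. Taking real and imaginary parts, we can choose the coordinates so that $F_c^L=OJ$, where $J$ is as in Section~\ref{sec:algo} and $O$ is orthogonal and commutes with $J$. For finitely supported sequences $h$ define
\[
\Gamma_jh=O^{-j-1}\sum_tF_c^{(j+1)L-1-t}\,Th(t).
\]
Then $J\Gamma_{j-1}=\Gamma_j$. Let $\one_j$ be the indicator of $jL\le t<(j+1)L$, and put
\begin{equation}
y(j)=O^{-j}Tc(jL)+\Gamma_{j-1}\big(\one_j\psi_{j-1}B\nu^{j-1}\big).
\label{eq:lift}
\end{equation}
The second term accounts for inputs already selected but not yet applied. From~\eqref{eq:cF} and~\eqref{eq:nu},
\begin{equation}
y(j+1)=Jy(j)+\Gamma_j(\psi_jB\nu^j)+\Gamma_j(\one_jB\nu^{\rm c})+\Gamma_j(\one_jp).
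\label{eq:lifted}
\end{equation}

At time $jL$ take any element of $\TT_j$ as a \emph{base solution}, with the rule that it is zero if the forcing in~\eqref{eq:window} vanishes. Let $\bar\nu^j$ be its value of $\nu^j$, and set
\[
D_j=\{\Gamma_j(\psi_jB(\nu^j-\bar\nu^j)):\ (x^j,u^j)\in\TT_j\},\qquad\omega(j)=\Gamma_j(\psi_jB\bar\nu^j+\one_jp).
\]
The set $D_j$ contains the origin. By~\eqref{eq:diameter}, its elements have norm at most a fixed $\bar d$. It is compact, because restricting $x^j(jL)$ to $\VV^\perp$ leaves $D_j$ unchanged and makes $\TT_j$ compact.

The pair $(F_c,TB)$ is controllable, since $(F,B)$ is stabilizable. As $L\ge n$ and $O$ is orthogonal, the maps $\nu^{\rm c}\mapsto\Gamma_j(\one_jB\nu^{\rm c})$ have uniformly bounded linear right inverses. Choose $\delta_2>0$ so that they send the ball of radius $\delta_2$ to inputs bounded by $\delta_1$.

We can now state the law. It runs algorithm~\eqref{eq:algo} from $\chi(0)=0$, with these values of $\bar d$ and $\delta_2$. At time $jL$ it does the following:
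\begin{enumerate}
\item compute $y(j)$, $\chi(j)$ and $d(j)$;
\item select an element of $\TT_j$ that realizes $d(j)$, taking the base solution if $d(j)=0$;
\item define $\nu^{\rm c}$ on the next $L$ steps by applying the right inverse to $\kappa(\xi(j))$.
\end{enumerate}
All data needed are available at time $jL$, and~\eqref{eq:lifted} becomes~\eqref{eq:y}. For $j<0$ we regard the algorithm as running at rest. If $F$ has no eigenvalue on the unit circle, then $y$ and $\chi$ are absent, $\nu^{\rm c}=0$, and the base solution is always selected.

\subsection{Bounding the center}
Define $y^*$ by~\eqref{eq:lift}, with $c^*$ and $\nu^*$ in place of $c$ and $\nu^{j-1}$. Since $\nu^*=\sum_j\psi_j\nu^*$,
\[
y^*(j+1)=Jy^*(j)+d^*(j)+\omega(j),\qquad d^*(j)=\Gamma_j(\psi_jB(\nu^*-\bar\nu^j))\in D_j.
\]
The signals $s$, $u^\circ$ and $\mu^*$ are uniformly bounded. Use the second line of~\eqref{eq:cstar} at $t=jL$, and propagate $\Pi c^*$ across $I_j$, where $\Pi p(t)=\Pi w_f(t+N)$. This gives
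\[
\|y^*(j)\|+\max_{t\in I_j}\|\nu^*(t)\|\le C\Big(1+\sum_{i=jL-P}^{jL}\gamma(i)\Big).
\]
Averaging over $j$ yields $\MM\|y^*\|(j)\le C(1+\bar\gamma(jL))$. By Proposition~\ref{prop:chains}(ii) and~\eqref{eq:diameter}, there is a constant $C_2$ with
\begin{equation}
\Theta(j)\triangleq\|y(j)\|+\|\chi(j)\|+\max_{t\in I_j}\|\nu^j(t)\|+\|\one_j\nu^{\rm c}\|_\infty\le C_2\big(1+\bar\gamma(jL)\big).
\label{eq:affine}
\end{equation}

It remains to remove the additive constant. Let $j_0$ be the number of steps given by Proposition~\ref{prop:chains}(i) for the set $\|y\|+\|\chi\|\le2C_2$. By~\eqref{eq:shift} and~\eqref{eq:wbound}, there is a constant $\gamma_0>0$ such that $\bar\gamma(jL)\le\gamma_0$ implies
\begin{align*}
\bar\gamma((j-j_0)L)&\le1,\\
\|w_f(t)\|&\le\delta\quad\text{for }(j-j_0)L\le t\le jL+P,\\
\|w_h(t)\|&\le\delta\quad\text{for }(j-j_0)L\le t<jL.
\end{align*}
By their definition, $w_f$ and $w_h$ then vanish on these intervals. So the base solutions are zero at steps $j-j_0,\dots,j$, and $\omega=0$ at steps $j-j_0,\dots,j-1$. Since $\Theta(j-j_0)\le2C_2$, it follows that $y(j)=\chi(j)=0$, and hence $\Theta(j)=0$. Together with~\eqref{eq:affine}, this proves that
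\[
\Theta(j)\le C_2(1+1/\gamma_0)\,\bar\gamma(jL)\qquad\text{for all }j.
\]

By~\eqref{eq:shift}, \eqref{eq:wbound}, \eqref{eq:nu} and~\eqref{eq:lift}, we conclude that
\[
\|B\nu(t)+p(t)\|\le C\bar\gamma(t+1),\qquad\|Tc(jL)\|\le C\bar\gamma(jL).
\]
Propagating~\eqref{eq:cF} for fewer than $L$ steps gives $\|Tc(t)\|\le C\bar\gamma(t)$ for all $t$. The remaining spectral component of $c$ is the state of a Schur system driven by $B\nu+p$, so it obeys the same bound by~\eqref{eq:shift}. This is property (ii).

If $w_f$ and $w_h$ are eventually zero, then so are $p$, the base solutions and $\omega$. By Proposition~\ref{prop:chains}(i), so are $y$ and $\chi$, and therefore $\nu$ and $Tc$. The remaining component of $c$ decays. This is property (iii), and Proposition~\ref{prop:center} is proved.\hfill$\blacksquare$

\subsection{Computational requirements}
The solver of~\eqref{eq:mpc} may be interrupted or skipped at any time, since the shifted solution in the proof of Theorem~\ref{th:main} is feasible. The law for $c$ must be run on schedule. Every $L$ steps it evaluates the maps $\sigma_b$, $\kappa$ and $\Omega$, and it solves at most two convex problems of fixed size. These are the feasibility problem~\eqref{eq:window} and a linear minimization over the same set. The second is absent if no hidden mode lies on the unit circle. With input constraints alone and $\hat w=0$, the first is absent and the second splits into linear minimizations over $U$, which are sign tests when $U$ is a box.

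\section{Impossibility Results}
\label{sec:limits}
Consider deterministic controllers that start from $x(0)=0$ and know $w$ exactly $P$ steps ahead, where $w(t)=0$ for $t<P$. Call such a controller \emph{$(\theta,P)$-tolerant} if it satisfies~\eqref{eq:Z} and keeps the state bounded whenever $w$ has a bounded $\theta$-witness. Under Assumption~\ref{as:plant}, Theorem~\ref{th:main} with $f(x)=\|x\|$ and $\beta=1$ provides one for every $\theta\in(0,1)$ and a suitable $P$.

\begin{proposition}\label{prop:limits}
\begin{enumerate}[(i)]
\item If $(A,B)$ is stabilizable and $A|_\VV$ has an eigenvalue of modulus greater than one, no controller is $(\theta,P)$-tolerant, for any $\theta>0$ and any $P$.
\item For the double integrator with $|u|\le1$, no controller is $(1,P)$-tolerant, for any $P$.
\item Let $x(t+1)=u(t)+w(t)$, $Z=[-1,1]^2$ and $\theta>1/2$. No controller without forecasts satisfies~\eqref{eq:Z} for all disturbances that have a $\theta$-witness.
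\end{enumerate}
\end{proposition}

\begin{IEEEproof}
A tolerant controller keeps the state bounded when $w=0$, and its inputs are bounded. Hence, for any disturbance that has a bounded witness and vanishes before a time $\tau>P$, we have $\|x(\tau)\|\le C$ with $C$ independent of $\tau$.

(i) Let $\VV_u\ne\{0\}$ be the spectral subspace of $A|_\VV$ for the eigenvalues outside the closed unit disc. By stabilizability, it consists of reachable states. A small input thus steers the origin, within $\theta Z$, to some $x^*(n)\in\VV_u\setminus\{0\}$. Continue with $u^*=0$. For $\tau>n+P$, let $w(\tau)=-Ax^*(\tau)$ be the only nonzero disturbance. Then $z^*$ is a $\theta$-witness of finite support. For large $\tau$, however, the unstable component of $x(\tau+1)$ is so large that bounded inputs cannot prevent divergence.

(ii) Let $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and $u^*\equiv1$. Let $w$ vanish before $\tau$, with $w(\tau)=-Ax^*(\tau)-B$ and $w(t)=-B$ for $t>\tau$. Then $x^*(t)=0$ for $t>\tau$, so the witness is bounded. The controlled velocity at time $\tau+1$ is at most $C-\tau$, and it can never increase again. For large $\tau$ the position diverges.

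(iii) Each of the single pulses $w(0)=\pm2\theta$ has a $\theta$-witness, with $u^*(0)=\mp\theta$. No $u(0)$ satisfies $|u(0)\pm2\theta|\le1$ for both signs.
\end{IEEEproof}

\section{Conclusions}
For stabilizable linear plants with compact convex input and output constraints, the guarantees of anytime MPC extend to every disturbance that can be handled from the origin with hindsight and a fixed margin. This requires initial feasibility, a finite forecast of what the output constraints can see, and a spectral condition on the hidden modes that no controller can avoid. The constant $C$ and the lead $P$ depend on the plant and on the margin. They rest partly on compactness arguments, and we have neither estimated them nor tested the scheme numerically. Their optimal growth as $\theta\to1$ remains open, as does the case of disturbed nonlinear plants.

\end{document}
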